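# Which Ballot Lotteries Are Tractable? Log-Concavity and Welfare Maximization in Approval-Based Committee Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a committee maximizes social welfare is easy to compute when all approvals are independent. It is NP-hard even to approximate when each voter draws her ballot from an arbitrary lottery. We study the models in between, with independent voters, explicitly listed lotteries, and deterministic voters always allowed.

We give a fully polynomial randomized approximation scheme (FPRAS) when every lottery has a log-concave generating polynomial. Our main result is a converse: adding any one other lottery of fixed ballot size to this class makes approximation within an exponential factor NP-hard. The same holds for variable ballot size after reweighting by ballot length. For lotteries with exactly two approvals we obtain a full dichotomy, whose boundary is Ptolemy's inequality. We also classify all families of lotteries for exact computation, where the boundary is independence, and for deciding positivity, where it is the delta-matroid exchange axiom.

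**Keywords:** Committee Voting · Uncertain Preferences · Log-Concave Polynomials · Approximate Counting

## 1 Introduction

Approval voting elects the $k$ most approved candidates and thereby maximizes utilitarian social welfare. If the ballots are forecast rather than known, it is a random event whether a given committee is welfare maximizing.

Aziz, Guo, Kagita, Rastegari and Suzuki [1] found a sharp contrast between two models of this uncertainty. In the *Candidate Probability model* all approvals are independent, and the probability of the event can be computed in polynomial time. In the *Lottery model* each voter has an arbitrary distribution over ballots, and it is NP-hard to decide whether the probability is zero.

Many elections fall between the two. A limit on ballot length already makes a voter's approvals dependent, as does a rule of one approval per party or a ballot derived from a random ranking. Simulation gives a small additive error in all these cases. But there are $\binom mk$ committees, and even the likeliest may have exponentially small probability. Comparing committees, or conditioning on an outcome, requires a small relative error. This raises two questions.

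> *Which dependencies within a ballot allow the probability of being welfare maximizing to be computed, approximated, or distinguished from zero? Where does tractability end?*

### 1.1 Our Results

We fix a family $\Gamma$ of lotteries and consider elections whose uncertain voters use members of $\Gamma$.

We first settle exact computation and positivity for every $\Gamma$. The Candidate Probability model turns out to be the only case in which exact computation is not #P-hard.

We then give an FPRAS for log-concave lotteries. It also estimates the probability that a committee attains a given fraction of the optimal welfare, which is the robustness measure of [1].

Our main result, Theorem 4, shows that this class is maximal. For *every* fixed-size lottery that is not log-concave, there is a log-concave lottery such that the two together make approximation NP-hard. The proof uses one voter to integrate the other voters' polynomials along a line segment. This turns an arbitrarily small failure of concavity into a Boolean variable.

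Finally, we classify two-approval lotteries, and uniform lotteries of fixed size, without any auxiliary lottery. We also exhibit two approximable families whose union is hard. So, unless NP = RP, no test applied to each lottery separately characterizes approximability in general.

| Task | Families covered | Tractable if every lottery… | Otherwise |
|---|---|---|---|
| Exact value | all | is a product | #P-hard (Thm. 1) |
| Positivity | all | has delta-matroid support | NP-complete (Thm. 2) |
| Approximation | containing all log-concave lotteries, closed under tilting | is log-concave (Thm. 3) | NP-hard (Cor. 1) |
| Approximation | two-approval | is Ptolemaic | NP-hard (Thm. 5) |
| Approximation | uniform, fixed size | has matroid support | NP-hard (Cor. 2) |

*Table 1. Summary of results.*

### 1.2 Related Work

The uncertainty models are those of [1, 2]. Hazon et al. [12] proved #P-hardness of winning probabilities for independent random voters. Kenig and Kimelfeld [17] and Imber and Kimelfeld [13] gave multiplicative approximations for the probability of *losing*, and derived inapproximability of winning from hardness of positivity. Theorems 4 and 5 also apply when positivity is easy.

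Log-concave polynomials were developed by Anari, Liu, Oveis Gharan and Vinzant [3, 4] and by Brändén and Huh [6]. Our counting routine, Lemma 2, uses the framework of Jerrum, Sinclair and Vigoda [14]. Its analysis follows the restricted Poincaré method of Chen, Vigoda and Yang [8] and the transport argument in OpenAI's FPRAS for common bases of two matroids [18]. These two preprints are cited from memory. We claim no novelty for that argument, and we prove the weighted form we need in the appendix. Our contributions are the converse, the classifications, and the reduction from welfare events.

The chain in Lemma 3 follows the amplification idea of Cai, Liu and Lu [7] for the six-vertex model, where the same inequality marks the onset of hardness. Theorem 1 uses interpolation as in Holant dichotomies [22]. Theorem 2 parallels Feder's use of delta-matroids in constraint satisfaction [10].

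## 2 Preliminaries

There are $n$ voters $V$ and $m$ candidates $C$. The score $\operatorname{AS}(c)$ is the number of voters who approve $c$. A committee $W$ of size $k$ has welfare $\operatorname{SW}(W)=\sum_{c\in W}\operatorname{AS}(c)$. Let $\operatorname{OPT}$ be the largest welfare of a size-$k$ committee in the realized profile. We call $W$ *social welfare maximizing* (SWM) if $\operatorname{SW}(W)=\operatorname{OPT}$.

### 2.1 Uncertain Preference Models

A *lottery* $f$ is a rational probability distribution on the subsets of some $[d]$, given as a list. Its polynomial is $g_f(z)=\sum_S f(S)\prod_{c\in S}z_c$. We use the following terms.

- $f$ is a *product* if its coordinates are independent.
- $f$ has *fixed size* if all sets in its support have the same size.
- $f$ is *log-concave* if $\log g_f$ is concave on $(0,\infty)^d$.
- The *complement* of $f$ is the law of $[d]\setminus S$ for $S\sim f$.
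- A *tilt* of $f$ is a lottery proportional to $\lambda^{|S|}f(S)$, for rational $\lambda>0$.

In a *$\Gamma$-election* the voters are independent. Each is either deterministic or uses a member of $\Gamma$, with its coordinates placed on distinct candidates.

We use two published facts.

**Proposition 1 ([3, 4, 6]).** *Let $g$ be a multiaffine polynomial with nonnegative coefficients whose support is the set of bases of a matroid. Then $g$ is log-concave if its nonzero coefficients are equal. It is also log-concave if the Hessian of each of its quadratic partial derivatives has at most one positive eigenvalue.*

**Proposition 2 (Prékopa [19]).** *If $G(z,t)$ is jointly log-concave, then $\int G(z,t)\,dt$ is log-concave.*

Products and single-approval lotteries are log-concave. By Proposition 1 and rescaling of variables, so is a product conditioned on being a basis of a matroid. This includes the set of top $r$ candidates in a Mallows ranking.

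### 2.2 Computational Problems

The input is a $\Gamma$-election and a committee $W$. The problem SWM-Prob$(\Gamma)$ asks for $\Pr[W\text{ is SWM}]$, and IsPossSWM$(\Gamma)$ asks whether this probability is positive. An FPRAS achieves relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. A problem that is NP-hard to approximate has no FPRAS unless NP = RP.

Our reductions give each candidate an *upper quota* $\operatorname{AS}(c)\le b_c$ or a *lower quota* $\operatorname{AS}(c)\ge b_c$, where $0\le b_c\le n$. A candidate with upper quota $n$ is *free*.

**Lemma 1.** *The probability that all quotas hold in a $\Gamma$-election equals $\Pr[W\text{ is SWM}]$ in an efficiently constructible $\Gamma$-election with $2n$ voters. If all quotas are upper quotas, then $k=1$.*

*Proof.* Add $n$ deterministic voters who give $n-b_c$ approvals to each $c$, and $n$ approvals to each of two new candidates $w,w'$. Let $W$ consist of $w$ and the candidates with lower quotas. Then $W$ is SWM exactly when its members score at least $n$ and all others score at most $n$. ∎

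A *gadget* is a set of voters with some coordinates placed on internal candidates that have quotas. The other coordinates are its *legs*. In the gadget's polynomial, the coefficient of $z^S$ is the probability that the internal quotas hold and exactly the legs in $S$ are approved. We drop known positive constant factors. A *private* candidate carries only one coordinate.

Sections 3 and 4 treat exact computation and positivity. Section 5 gives the FPRAS, Section 6 its converse, and Section 7 the dichotomies for approximation.

## 3 Exact Computation of the Probability

**Theorem 1.** *SWM-Prob$(\Gamma)$ is solvable in polynomial time if every member of $\Gamma$ is a product. Otherwise it is #P-hard.*

*Proof.* The first claim is shown in the proof of [1, Theorem 5].

Let $f\in\Gamma$ not be a product, and put $g=g_f$. Then $\partial_a\partial_b\log g\not\equiv0$ for some $a\ne b$. Write $g=\sum_{x,y\in\{0,1\}}g_{xy}z_a^xz_b^y$. The polynomial $g_{00}g_{11}-g_{01}g_{10}$ is nonzero and has degree at most two in each remaining variable.

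If such a polynomial vanishes at $z_c=0$ and $z_c=1$ and has no $z_c^2$ term, it is zero. These three operations correspond to placing $c$ on a private candidate that has upper quota $0$, is free, or has lower quota $1$. Choosing among them one variable at a time gives a two-leg gadget whose coefficient matrix $M$ is nonsingular.

Place the second legs of two copies on one candidate, with upper quota $1$ or lower quota $1$. The resulting matrix is $E=MUM^{\mathsf T}$, where $U=\begin{pmatrix}1&1\\1&0\end{pmatrix}$ or $U=\begin{pmatrix}0&1\\1&1\end{pmatrix}$. It is symmetric and nonsingular. Since $M$ has no zero row, one of the choices gives $E_{00}>0$. The polynomial of this gadget is then proportional to
$$(1+\alpha x)(1+\alpha y)+\beta xy,\qquad \beta\ne0.$$
Making all coordinates of $f$ except $a$ private and free gives a gadget $1+\lambda x$ with $0<\lambda<\infty$.

Take a cubic graph on $r$ vertices. Make each vertex a candidate with upper quota $1$ and attach $j$ copies of $1+\lambda x$ to it. Put the gadget $E$ on each edge. Up to a known factor, all quotas hold with probability
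$$\sum_{\text{matchings }\mathcal M}\beta^{|\mathcal M|}(1+3\alpha+j\lambda)^{r-2|\mathcal M|}.$$
Interpolating over $j=0,\dots,r$ recovers the number of perfect matchings, which is #P-hard to compute in cubic graphs [9]. ∎

## 4 Committees that Are Possibly Welfare Maximizing

A nonempty family $\mathcal S\subseteq2^{[d]}$ is a *delta-matroid* if, for all $S,T\in\mathcal S$ and $a\in S\triangle T$, some $b\in S\triangle T$ has $S\triangle\{a,b\}\in\mathcal S$. The choice $b=a$ is allowed.

**Theorem 2.** *IsPossSWM$(\Gamma)$ is solvable in polynomial time if every member of $\Gamma$ has delta-matroid support. Otherwise it is NP-complete.*

*Proof.* For $X\subseteq[d]$, let $\mathcal I_X$ consist of the sets $I$ on which some member of $\mathcal S$ agrees with $X$. If $\mathcal S$ is a delta-matroid, every $\mathcal I_X$ is the family of independent sets of a matroid [5].

Conversely, suppose every $\mathcal I_X$ is a matroid. Given $S,T,a$, put $X=S\triangle\{a\}$. If $X\in\mathcal S$, take $b=a$. Otherwise $\mathcal I_X$ has rank $d-1$. The set on which $T$ agrees with $X$ extends to an independent set $[d]\setminus\{b\}$. Then $b\in S\triangle T$ and $S\triangle\{a,b\}\in\mathcal S$.

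*Algorithm.* View each support as a delta-matroid on $C$, and take $X=W$. The committee is SWM exactly when, for some $t\in\{0,\dots,n\}$, at least $t$ voters agree with $W$ on each member and at least $n-t$ agree on each non-member.

For each $t$, consider two matroids on $V\times C$: the direct sum of the voters' matroids $\mathcal I_W$, and the partition matroid with capacities $t$ and $n-t$. The condition is satisfiable exactly when they have a common independent set of size $kt+(m-k)(n-t)$. Matroid intersection decides this [20].

*Hardness.* Membership in NP is clear. Suppose some $\mathcal I_X$ is not a matroid. By the local form of the augmentation axiom [20, Theorem 39.1], there are $K$ and distinct $a,b,c\notin K$ with
$$K+a,\ K+b+c\in\mathcal I_X,\qquad K+a+b,\ K+a+c\notin\mathcal I_X.$$

Say that a coordinate *serves* its candidate if the ballot agrees with $X$ on it. Call it *positive* if it lies in $X$, and *negative* otherwise. If all coordinates on a candidate have the same sign, a quota can require that at least one serves it.

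Use private candidates to force $K$ to serve, and to free all other coordinates except $a,b,c$. The resulting gadget can serve with $a$, or with both $b$ and $c$. It cannot serve with $a$ together with $b$ or $c$.

We may assume that the three legs have the same sign. Otherwise $a$ and one of $b,c$ have opposite signs, and freeing the third leg gives a converter that can serve with either leg but not both. Place an unwanted negative leg and the converter's negative leg on a new candidate that must be served. The converter's positive leg can then serve exactly when the original leg does.

SAT is NP-complete when each variable occurs at most three times [21]. After removing pure literals, each variable occurs once with one sign and at most twice with the other. Use one gadget per variable and require every clause candidate to be served. The quotas can hold exactly when the formula is satisfiable. ∎

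## 5 Approximation under Log-Concave Lotteries

Let $F$ be a multiaffine polynomial with nonnegative rational coefficients $F(S)$, in $2N$ variables grouped into $N\ge2$ pairs. A *transversal* contains exactly one element of each pair. Put
$$Z=\sum_{S\text{ transversal}}F(S),\qquad F_\delta(S)=\sum_T F(T)\,\delta^{|S\triangle T|}.$$
The next lemma is proved in the appendix.

**Lemma 2.** *Suppose that $F$ is log-concave, that $F_\delta(S)$ can be evaluated in polynomial time, and that we are given a rational $\zeta>0$ with $Z=0$ or $Z\ge\zeta$. Then $Z$ has an FPRAS.*

**Theorem 3.** *Suppose that all lotteries are log-concave, or that all their complements are. Then $\Pr[\operatorname{SW}(W)\ge\alpha\operatorname{OPT}]$ has an FPRAS, where the rational $\alpha\in(0,1]$ is part of the input. In particular, $\Pr[W\text{ is SWM}]$ has an FPRAS.*

*Proof.* We have
$$\operatorname{OPT}=\min_{t\in\{0,\dots,n\}}\Big(kt+\sum_c(\operatorname{AS}(c)-t)_+\Big).$$
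For integers $t,s,s',b,b'\in[0,nm]$, let $\mathcal B$ be the set of profiles with
$$\sum_{c\in W}\operatorname{AS}(c)=s,\qquad \sum_{c\in W}(\operatorname{AS}(c)-t)_+\le b,$$
$$\sum_{c\notin W}\operatorname{AS}(c)=s',\qquad \sum_{c\notin W}(\operatorname{AS}(c)-t)_+\le b'.$$
Our event is the union of the polynomially many sets $\mathcal B$ with $s\ge\alpha(kt+b+b')$.

View a profile as a subset of $V\times C$. On $V\times W$, the inequality describes the independent sets of the union of a partition matroid with capacities $t$ and a uniform matroid of rank $b$. The equation selects the bases of a truncation. The same holds outside $W$. So each nonempty $\mathcal B$ is the set of bases of a matroid.

Let $g_i$ be the polynomial of voter $i$. Pair $z_{ic}$ with a new variable $\bar z_{ic}$, and set
$$F=\prod_{i\in V}g_i(z_{i1},\dots,z_{im})\cdot\sum_{P\in\mathcal B}\ \prod_{(i,c)\notin P}\bar z_{ic}.$$
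The last factor lists the bases of the dual matroid, so $F$ is log-concave. Also $Z=\Pr[\mathcal B]$. If instead the complements are log-concave, use their polynomials and take the inner product over $(i,c)\in P$.

The value $F_\delta(S)$ factorizes. Each voter contributes an explicit sum. The last factor is computed by dynamic programming over the candidates, recording the four sums above. For $\zeta$, take the product of the voters' smallest positive probabilities. Lemma 2 now approximates each $\Pr[\mathcal B]$.

Fixing a voter's ballot preserves the hypothesis. We can therefore sample approximately from each $\mathcal B$ of positive probability, one voter at a time [15].

Finally, use the union estimator of [16]. Choose $\mathcal B$ in proportion to its probability, sample a profile from it, and record the reciprocal of the number of sets containing that profile. This variable is at least inverse polynomial. Its mean times $\sum_{\mathcal B}\Pr[\mathcal B]$ is the probability of the union. Polynomially many samples of inverse-polynomial accuracy thus suffice. ∎

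## 6 Lotteries that Are Not Log-Concave

**Theorem 4.** *Let $f$ be a lottery whose polynomial is not log-concave on $(1,\infty)^d$. There are a log-concave lottery $h$ and a constant $\kappa>0$ such that approximating SWM-Prob$(\{f,h\})$ within a factor $2^{\kappa n}$ is NP-hard.*

*Proof.* Put $g=g_f$. The Hessian of $\log g$ has a positive eigenvalue somewhere in $(1,\infty)^d$. So there are rational vectors $p,v$ with $p\pm v\in(1,\infty)^d$ such that $\log g(p+tv)$ is strictly convex on $[-1,1]$. The function
$$\varphi(t)=g(p+tv)\,g(p-tv)$$
is then even and strictly increasing in $|t|$.

Let $\eta\in(0,1/4)$ be a constant to be fixed below. Choose a constant $L$ so large that the probability measure $\nu$ on $[-1,1]$ with density proportional to $\varphi^L$ satisfies
$$\nu(|t|<1-\eta)\le\eta. \tag{1}$$

*The auxiliary lottery.* Let $h$ have polynomial proportional to
$$\int_{-1}^1\ \prod_{l=1}^L\prod_{\sigma=\pm1}\prod_{c=1}^d\big(y_{l\sigma c}+p_c+\sigma tv_c-1\big)\ \prod_{j=1}^5\Big(x_j+\frac{1+t}2\Big)\Big(x'_j+\frac{1-t}2\Big)\,dt .$$
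This polynomial is multiaffine, has constant size, and has nonnegative rational coefficients. Every factor of the integrand is positive and jointly affine in the variables and $t$. By Proposition 2, $h$ is log-concave.

*The variable gadget.* Take one voter with lottery $h$. For each $(l,\sigma)$, place a voter with lottery $f$ on the candidates $y_{l\sigma1},\dots,y_{l\sigma d}$. Give each of these candidates lower quota $1$.

Fix $t$ and the ballot $S$ of one $f$-voter. If $c\notin S$, the $h$-voter must approve $y_{l\sigma c}$, which has weight $1$. If $c\in S$, both her choices are allowed, with total weight $p_c+\sigma tv_c$. Summing over $S$ gives $g(p+\sigma tv)$. The gadget's polynomial is therefore proportional to
$$\int\prod_{j=1}^5\Big(x_j+\frac{1+t}2\Big)\Big(x'_j+\frac{1-t}2\Big)\,d\nu(t). \tag{2}$$

*The reduction.* Consider formulas with $r$ variables, three distinct variables per clause, and five occurrences per variable. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the $5r/3$ clauses [11].

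Use one gadget per variable, and one candidate with upper quota $2$ per clause. Place legs $x_j$ on the clauses containing the variable positively, and legs $x'_j$ on those containing it negatively. Unused legs go to private free candidates.

For a leg $\ell$, let $s_\ell=(1\pm t)/2$ be the constant term of its factor in (2). Up to a known factor, all quotas hold with probability
$$Q=\mathbb E_{t_1,\dots,t_r\sim\nu}\Bigg[\prod_{\text{clauses }D}\Big(\prod_{\ell\in D}(1+s_\ell)-1\Big)\prod_{\ell\text{ unused}}(1+s_\ell)\Bigg].$$
The integrand is at most $2^{10r}$.

Suppose the formula is satisfiable, and encode true as $+1$ and false as $-1$. By (1) and symmetry, with probability at least $4^{-r}$ every $t_i$ is within $\eta$ of its value in a satisfying assignment. Every clause factor is then at least $1/2$. Hence $Q\ge2^{-4r}$.

In the other case, call a variable *undecided* if $|t_i|<1-\eta$. The probability that at least $\gamma r/6$ variables are undecided is at most $2^r\eta^{\gamma r/6}$.

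If fewer are undecided, round each $t_i$ to its sign. At least $5\gamma r/3-5\gamma r/6=5\gamma r/6$ violated clauses contain no undecided variable. Each has factor at most $(1+\eta/2)^3-1\le4\eta$. Thus
$$Q\le2^{11r}\eta^{\gamma r/6}+2^{10r}(4\eta)^{5\gamma r/6}\le2^{-6r}$$
once $\eta$ is small enough in terms of $\gamma$.

The two cases differ by a factor of at least $2^{2r}$. Lemma 1 gives an election with $n=O(r)$ voters, which proves the theorem. ∎

**Corollary 1.** *Let $\Gamma$ contain all log-concave lotteries. Suppose that $\Gamma$ is closed under tilting, or that all its other members have fixed size. Unless NP = RP, SWM-Prob$(\Gamma)$ has an FPRAS if and only if every member of $\Gamma$ is log-concave.*

*Proof.* One direction is Theorem 3. If concavity of $\log g_f$ fails at $p$, then concavity of $\log g_f(\lambda z)$ fails at $p/\lambda$. For small $\lambda$ this point lies in $(1,\infty)^d$, so Theorem 4 applies to a tilt of $f$. A fixed-size lottery equals all its tilts. ∎

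## 7 Ballots of Fixed Size

A *two-approval* lottery is supported on pairs. Write $A_{ab}=f(\{a,b\})$. We call $f$ *Ptolemaic* if, for all distinct $a,b,c,d$,
$$\sqrt{A_{ab}A_{cd}}\le\sqrt{A_{ac}A_{bd}}+\sqrt{A_{ad}A_{bc}}. \tag{3}$$
A violation of (3) causes hardness without any auxiliary lottery.

**Lemma 3.** *Let $f$ have fixed size. Suppose that, for some set $T$ and four coordinates $1,2,3,4\notin T$, the numbers $A_{ab}=f(T\cup\{a,b\})$ violate (3). Then approximating SWM-Prob$(\{f\})$ within a factor $2^{\sqrt n}$ is NP-hard, even for $k=1$.*

*Proof.* We prescribe every score exactly. The total number of approvals is fixed, so exact quotas with the correct sum are equivalent to upper quotas. Lemma 1 then gives $k=1$.

Private candidates with quotas $1$ on $T$ and $0$ on the remaining coordinates leave the gadget $\sum A_{ab}z_az_b$ with legs $1,2,3,4$. To *join* two legs is to place them on a new candidate with quota $1$.

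*Rescaling a leg.* Take two copies and join their corresponding legs $1,2,3$. The result is a positive multiple of $x+y$, which we call a *coin*.

Now take candidates $c,c'$ with quotas $1$ and $q$. Put $q$ coins between $c$ and $c'$, one coin between a leg $x$ and $c$, and one between $c'$ and a leg $y$. This gives $qx+y$. Joining the $y$-legs of two such gadgets gives $qx+q'x'$. Joining one leg of this gadget to any given leg rescales the given leg's variable by any positive rational we choose.

*Amplification.* Say the violated inequality has $A_{12}A_{34}$ on the left. Real rescalings can adjust the balance within each of the three complementary pairs independently, while preserving the three products. Since the violation is strict, some rational rescaling achieves
$$A_{12}=A_{34}=:A>\rho:=\max(A_{13}+A_{14},\,A_{23}+A_{24}).$$

Chain $L$ copies by joining legs $3,4$ of each to legs $1,2$ of the next. All copies then approve the same number of their legs $1,2$. So the chain's polynomial is $A^L(z_1z_2+z_3z_4)$ plus terms of total weight at most $2\rho^L$.

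*Reduction.* Take a formula with $r$ variables in which each literal occurs at most twice [21]. Use one chain per variable, with legs $1,2$ for its positive occurrences and legs $3,4$ for its negative ones. An approval means that the literal is false. A clause $D$ gets upper quota $|D|-1$, and each unused leg gets a private candidate with upper quota $1$.

Make each such quota $b$ exact by adding $b$ coins between its candidate and one common sink. The sink's quota is the remaining number of approvals. This changes the weight of each feasible configuration by a factor $2^{O(r)}$.

Up to a known factor, the probability is at least $2^{-O(r)}$ if the formula is satisfiable, and at most $2^{O(r)}(\rho/A)^L$ otherwise. For $L=r^2$ the gap is $2^{\Omega(r^2)}$, while $n=O(r^3)$. ∎

**Theorem 5.** *Let $\Gamma$ consist of two-approval lotteries. If all are Ptolemaic, SWM-Prob$(\Gamma)$ has an FPRAS. Otherwise it is NP-hard to approximate within a factor $2^{\sqrt n}$, even for $k=1$.*

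*Proof.* Hardness follows from Lemma 3. By Theorem 3, it remains to show that the complement of a Ptolemaic lottery is log-concave.

Inequality (3) gives basis exchange between any two disjoint pairs in the support. So the support, and hence that of the complement, is the set of bases of a matroid.

Each quadratic derivative of the complement's polynomial involves four variables. Its Hessian $H$ is nonnegative and has zero diagonal. If $x,y,z$ are the three square roots in (3), then
$$\det H=-(x+y+z)(-x+y+z)(x-y+z)(x+y-z)\le0.$$
The trace of $H$ is zero, and by Perron–Frobenius its largest eigenvalue is its spectral radius. So if $H$ had two positive eigenvalues, it would also have two negative ones, giving $\det H>0$. Proposition 1 therefore applies. ∎

**Corollary 2.** *Let every member of $\Gamma$ have fixed size and be uniform on its support. If all supports are sets of matroid bases, SWM-Prob$(\Gamma)$ has an FPRAS. Otherwise it is NP-hard to approximate within any factor.*

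*Proof.* A delta-matroid whose sets have equal size is the set of bases of a matroid. Apply Proposition 1 and Theorems 2 and 3. ∎

**Corollary 3.** *There are lotteries $f,h$ such that SWM-Prob$(\{f\})$ and SWM-Prob$(\{h\})$ each have an FPRAS, while SWM-Prob$(\{f,h\})$ is NP-hard to approximate.*

*Proof.* Split six coordinates into two triples. Let $f$ give weight $2$ to pairs within a triple and weight $1$ to the other pairs. It is Ptolemaic. Before normalization its Hessian has the two positive eigenvalues $7$ and $1$, so it is not log-concave. Take $h$ from Theorem 4. ∎

## 8 Conclusions

Exact computation, positivity and approximation have different boundaries between the two models of [1]. Independence and delta-matroid support settle the first two for every family of lotteries. For approximation, the log-concave lotteries form a maximal tractable class in the sense of Corollary 1, and Corollary 3 shows that there is no largest one unless NP = RP.

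We have not determined all maximal classes, or whether tilting can be dropped from Corollary 1 for ballots of variable size. Our results evaluate a given committee. Approximating the most probable committee under log-concave lotteries is a natural next problem.

## Appendix A. Proof of Lemma 2

### A.1 Closure Properties

Call a symmetric matrix *hyperbolic* if it has at most one positive eigenvalue. We use the following fact.

**(H)** If $M$ is hyperbolic, $x^{\mathsf T}Mx\ge0$ and $Mx\ne0$, then $M$ is negative semidefinite on $(Mx)^\perp$.

To see this, suppose $y\perp Mx$ and $y^{\mathsf T}My>0$. Then $M$ is negative semidefinite on $(My)^\perp$, which contains $x$. So $x^{\mathsf T}Mx=0$, and $Mx$ is orthogonal to that subspace as well as to $y$. This gives $Mx=0$, a contradiction.

Let $\mathcal L$ consist of zero and the log-concave multiaffine polynomials with nonnegative coefficients. It is closed under products on disjoint variables. By taking limits, it is closed under setting a variable to zero and under $\partial_a$.

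By a Schur complement, $g\in\mathcal L$ exactly when
$$\mathsf B(g)=\begin{pmatrix}g&\nabla g^{\mathsf T}\\ \nabla g&\nabla^2g\end{pmatrix}$$
is hyperbolic on the positive orthant. By continuity, $\nabla^2g(0)$ is then hyperbolic.

The class is also closed under $\partial_a+\partial_b$, by the argument of [4]. If $\partial_a\partial_bg\equiv0$, then $(\partial_a+\partial_b)g$ is the limit of $g/t$ as $z_a=z_b=t\to\infty$. Otherwise, column $b$ of $\mathsf B(\partial_ag)$ equals column $a$ of $\mathsf B(\partial_bg)$ and is nonzero. By (H), both matrices are negative semidefinite on the hyperplane orthogonal to this column. Their sum is therefore hyperbolic.

For $0<\delta\le1$, the polynomial $q=\delta+x+y+\delta xy$ is log-concave, because $|qq_{xy}-q_xq_y|=1-\delta^2\le q_xq_y$. Apply $\partial_u+\partial_x$ to $(g_0+ug_1)q$ and set $u=x=0$. The result is $g_0(1+\delta y)+g_1(\delta+y)$. Doing this for each variable shows that $F_\delta\in\mathcal L$.

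In A.2–A.4 we work with one such polynomial and call it $F$. All its coefficients are positive.

### A.2 Defects

Write pair $i$ as $\{i,\bar i\}$. The *defect class* $ij$ consists of the sets with no element of pair $i$, both elements of pair $j$, and one element of every other pair. Let $Z_{ij}$ be its total $F$-weight, and put $\rho_{ij}=Z_{ij}/Z$. We claim that, for distinct indices,
$$\rho_{ij}\rho_{ji}\le1,\qquad \rho_{ij}\rho_{jl}\le\rho_{il}. \tag{4}$$

Apply $\partial_e+\partial_{\bar e}$ for every pair $e\ne i,j$. On the indicator vectors of pairs $i,j,l$, the Hessian at zero has the hyperbolic Gram matrix
$$\begin{pmatrix}2Z_{ji}&Z&2Z_{jl}\\ Z&2Z_{ij}&2Z_{il}\\ 2Z_{jl}&2Z_{il}&0\end{pmatrix}.$$
Its leading $2\times2$ minor is nonpositive, which gives the first inequality, also when $N=2$. Its determinant $8(ZZ_{jl}Z_{il}-Z_{ji}Z_{il}^2-Z_{ij}Z_{jl}^2)$ is nonnegative, which gives the second.

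By (4), the product of $\rho$ around any cycle is at most $1$. The same holds after fixing the choice in some pairs.

The *states* are the transversals and the members of defect classes. Put $w=1$ on transversals and $w=1/\rho_{ij}$ on class $ij$, and let $\lambda(S)=w(S)F(S)$. Two states are adjacent if they differ by one exchange. For a function $h$ on states, define
$$\mathcal D(h)=\sum_{\{S,S'\}\text{ adjacent}}\min(\lambda(S),\lambda(S'))\,(h(S)-h(S'))^2 .$$

### A.3 Transport

Fix a pair $i$, a set $R$ of other pairs, and a set $B$ consisting of one element from each pair outside $R\cup\{i\}$. A *slot* is an element outside $B$ and outside the pairs of $R$.

For a slot $a$, let $\Omega_a$ consist of the sets $B+a+T$, where $T$ is a transversal of $R$. These are states with a common multiplier $w_a$. Let $z_a$ be their total $F$-weight, and $h_a$ their $F$-weighted mean of $h$. For $e\in R$ and distinct slots $a,a'$, let $z^e_{aa'}$ be the total $F$-weight of the sets $B+a+a'+T$, where $T$ is a transversal of $R-e$.

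Let $u$ be a vector on the slots with $\sum_au_az_a=0$. Summing over ordered pairs in $\Phi_e$, define
$$\ell=\sum_au_az_ah_a,\qquad \Phi_e=-\sum_{a\ne a'}u_au_{a'}z^e_{aa'},\qquad Q=\sum_a\frac{u_a^2z_a}{w_a}+\sum_{e\in R}\rho_{ie}\Phi_e .$$
Let $\mathcal D_B$ be the part of $\mathcal D(h)$ from edges whose endpoints intersect in $B+T$ for some transversal $T$ of $R$. We claim that
$$\ell^2\le Q\,\mathcal D_B. \tag{5}$$

If $R$ is empty, the states $B+a$ are pairwise adjacent. Subtract from $h$ its value at the one with largest $\lambda$. This leaves $\ell$ unchanged, and Cauchy–Schwarz gives (5).

Otherwise pick $e\in R$. Split $z_a=z_a^++z_a^-$ according to whether $e$ or $\bar e$ is chosen, and put
$$b=\sum_au_az_a^+=-\sum_au_az_a^-.$$
Let $z^*$ be the weight of the sets $B+e+\bar e+T$, where $T$ is a transversal of $R-e$. These sets lie in class $ie$. Form two subproblems on $R-e$, keeping the old entries of $u$:

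- the first has fixed set $B+e$ and $u_{\bar e}=-b/z^*$;
- the second has fixed set $B+\bar e$ and $u_e=b/z^*$.

Both satisfy the balance condition. Terms linear in the new entries cancel between them. Hence $\ell=\ell^++\ell^-$, and $\Phi_{e'}=\Phi_{e'}^++\Phi_{e'}^-$ for every $e'\in R-e$. It follows that
$$Q^++Q^-=Q+\rho_{ie}\,(2b^2/z^*-\Phi_e).$$

Differentiate $F$ in the elements of $B$, and apply $\partial_{e'}+\partial_{\bar e'}$ for each $e'\in R-e$. Let $M$ be the Hessian at zero, restricted to the slots and $e,\bar e$. Its off-diagonal entries are $z^e_{aa'}$, $z_a^\pm$ and $z^*$.

The vector $x=u+(b/z^*)(\mathbf 1_e-\mathbf 1_{\bar e})$ is $M$-orthogonal to $\mathbf 1_e+\mathbf 1_{\bar e}$, on which the form equals $2z^*>0$. By (H),
$$0\ge x^{\mathsf T}Mx=2b^2/z^*-\Phi_e .$$
So $Q^++Q^-\le Q$.

Recurse until $R$ is empty. Different leaves use disjoint edges, so Cauchy–Schwarz over the leaves proves (5).

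Taking $u_a=1/z_a$, $u_{a'}=-1/z_{a'}$ and all other entries zero gives
$$(h_a-h_{a'})^2\le\Big(\frac1{w_az_a}+\frac1{w_{a'}z_{a'}}+\frac2{z_az_{a'}}\sum_{e\in R}\rho_{ie}z^e_{aa'}\Big)\mathcal D_B. \tag{6}$$

### A.4 A Restricted Poincaré Inequality

Let $\mu$ be the distribution proportional to $F$ on transversals. We reveal a sample of $\mu$ one pair at a time, in an adaptive order.

Given the choices $B$ so far, let $\rho^B$ denote the conditional defect ratios. The product of $\rho^B_{ei}\rho_{ie}$ around any cycle of unrevealed pairs is at most $1$. So some unrevealed $i$ has $\rho^B_{ei}\rho_{ie}\le1$ for all other unrevealed $e$. Reveal this pair next. By (6) with slots $i,\bar i$,
$$\frac{z_iz_{\bar i}}{z_i+z_{\bar i}}(h_i-h_{\bar i})^2\le\Big(1+2\sum_e\rho^B_{ei}\rho_{ie}\Big)\mathcal D_B\le2N\,\mathcal D_B .$$
The left sides sum over the decision tree to $Z\operatorname{Var}_\mu h$. Nodes of equal depth use disjoint edges. Hence
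$$Z\operatorname{Var}_\mu h\le2N^2\,\mathcal D(h). \tag{7}$$

Next consider class $ij$, with mean $h_{ij}$. Choose $a$ in pair $i$ and $b$ in pair $j$ such that $\mu$ selects both with probability at least $1/4$. Apply (6) with $B=\{b\}$ and slots $a,\bar b$. Here $z_a\ge Z/4$, $z_{\bar b}=Z_{ij}$ and $z^e_{a\bar b}\le Z_{ej}$. Using (4),
$$Z(h_a-h_{ij})^2\le(5+8N)\,\mathcal D(h). \tag{8}$$
Also $(h_a-\mathbb E_\mu h)^2\le4\operatorname{Var}_\mu h$.

Let $\bar h$ equal $h$ on transversals and $h_{ij}$ on class $ij$. Each class has $\lambda$-mass $Z$, so (7) and (8) give
$$\sum_S\lambda(S)\,(\bar h(S)-\mathbb E_\mu h)^2=O(N^4)\,\mathcal D(h).$$
This remains true if each class multiplier is changed by a factor of at most $8$. Call such multipliers *good*.

For good multipliers, let $P$ be the lazy Metropolis chain for $\pi\propto wF$ that proposes a uniformly random exchange. Its Dirichlet form is $\mathcal D/(2N^2\sum_S\lambda(S))$. Therefore
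$$\operatorname{Var}_\pi\bar h\le K\langle h,(I-P)h\rangle_\pi,\qquad K=O(N^6).$$

Suppose $\psi=\bar\psi$ has mean zero, and put $h=P^{2t}\psi$. The spectrum of $P$ lies in $[0,1]$, where $(1-x)x^{2t}\le1/(2t)$. So
$$\|P^t\psi\|^2=\langle\psi,\bar h\rangle\le\|\psi\|\sqrt{K/(2t)}\;\|P^t\psi\|. \tag{9}$$
Thus a start whose density with respect to $\pi$ is $O(N^2)$, and constant on each defect class, is within $O(N^5/\sqrt t)$ of $\pi$ in total variation after $t$ steps.

### A.5 The Algorithm

Stage $j$ uses $F_{\delta_j}$, where $\delta_j=(1-\frac1{2N})^j$. Let $Z^{(j)}$ be its transversal weight. From one stage to the next, each coefficient is multiplied by a number in $[1/4,1]$.

At stage $0$ all coefficients are equal. So $Z^{(0)}$ is known, every defect multiplier is $4$, and we can start from a uniform transversal. For the original $F$,
$$0\le Z^{(j)}-Z\le\delta_j2^N\sum_TF(T).$$
This is at most $\varepsilon\zeta/10$ at some polynomially bounded stage $J$.

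An *observation* runs $P$ for $t$ steps and records the class of the state. If the state $S$ is a transversal, it also records a coin toss with heads probability $F_{\delta_{j+1}}(S)/(2F_{\delta_j}(S))\in[1/8,1/2]$.

Each stage makes polynomially many observations. From their frequencies it estimates $Z^{(j+1)}/Z^{(j)}$ with relative error $\varepsilon/(10J)$, and every defect ratio within a factor $2$. The latter estimates give good multipliers for the next stage. The stage then continues until it sees heads, aborting after polynomially many attempts.

The output is $Z^{(0)}$ times the product of the estimated ratios, or zero if this is below $\zeta/2$.

Consider first the ideal process, in which each run of $P$ is replaced by an exact sample from $\pi$. With good multipliers, the observations in a stage are independent and each outcome has probability $\Omega(N^{-2})$. By Chernoff bounds, all stages succeed with probability at least $7/8$.

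Now condition the ideal process on a record so far in which all multipliers are good. Within a stage, the current state has density $O(N^2)$ with respect to $\pi$, constant on each defect class. At the start of a stage, the final heads makes its law exactly the new $\pi$ conditioned on transversals, which has the same property.

By (9), replacing the real runs by ideal ones, from first to last, therefore changes the success probability by $O(N^5/\sqrt t)$ per run. A polynomial $t$ makes the total change at most $1/8$. ∎
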